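# Learning Bayesian Nash Equilibrium in Asymmetric Auction Games via Filtered Approximate Best Response

Claude

*Autonomous unpublished manuscript*

## Abstract

First-price auctions often bring together many bidders of unequal strength, and their Bayesian Nash Equilibrium (BNE) then rarely has a closed form. Huang et al. (2025) proved that an approximate best response gradient reaches accuracy $d$ in $\mathcal O(\log\frac1d)$ iterations, independently of the number of bidders. Their theorem is local, and it requires uniform priors and one shared linear strategy. We obtain the same rate without these restrictions. Our *Filtered Best Response Gradient* method represents each strategy by its logarithmic bid distribution and passes the update through an explicit linear filter. For asymmetric priors on $[0,1]$ with elasticities between two positive constants, the last iterate converges geometrically from every initialization, with no constant depending on the number of bidders. After $\mathcal O(\log\frac1d)$ rounds, every type of every bidder earns at least a $1-d$ fraction of its best-response utility. The rate survives inexact updates and discretization.

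## 1. Introduction

Auctions allocate advertising slots, contracts and public resources, and predictions about these markets rest on the Bayesian Nash Equilibrium (BNE). When bidders have different priors, the BNE of a first-price auction solves a singular system of differential equations with an unknown endpoint (Lebrun, 1999). The standard shooting method for this system grows more unstable as bidders are added (Fibich & Gavish, 2011).

Learning methods face a similar difficulty. For $n$ bidders with uniform values and a shared linear strategy, Huang et al. (2025) showed that utility gradient ascent can need $\Omega(n^2\log\frac1d)$ iterations to reach accuracy $d$. Their approximate best response (BR) gradient needs only $\mathcal O(\log\frac1d)$ iterations near the BNE. They left more general auctions, richer strategies and estimation errors to future work. Bichler et al. (2026) have since proved global convergence of symmetric gradient play in function space. Their rates depend on $n$, and all bidders still share one strategy.

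Two challenges separate these results from a bidder-independent rate in asymmetric auctions. First, the gradient involves derivatives of the rivals' strategies, so a fixed step amplifies rapidly varying errors. Second, a rate that is uniform in $n$ needs uniform estimates on an equilibrium for which we have no formula. We address both.

Our contributions are as follows.

- We show that the approximate BR gradient is unstable on unrestricted strategies for every fixed step size. We then give coordinates in which the interaction between bidders is linear and can be inverted by an explicit filter.
- We prove explicit bounds showing that every equilibrium margin $v-\beta_i^*(v)$ is of order $v/n$.
- We prove that the *Filtered BR Gradient* method converges globally in $\mathcal O(\log\frac1d)$ rounds, independently of $n$ (Theorem 4.3). The error is measured relative to the margin, so the result is not an effect of margins shrinking in large auctions.

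To our knowledge, this is the first global geometric rate for asymmetric first-price auctions that is independent of the number of bidders.

*Table 1. Last-iterate guarantees in continuous first-price auctions.*

| Result | Priors | Strategies | Start | Rate free of $n$ |
|---|---|---|---|---|
| Huang et al. (2025), Thm. 4.5 | uniform | shared, linear | local | yes |
| Bichler et al. (2026) | symmetric | shared, nonparametric | global | no |
| Theorem 4.3 | asymmetric, Assumption 2.1 | separate, nonparametric | global | yes |

## 2. Preliminaries

### 2.1. Auction Game

There are $n\ge2$ risk-neutral bidders, and we write $N=n-1$. Bidder $i$ independently draws a private value from a distribution $F_i$ and bids according to a strategy $\beta_i$. The highest bidder wins and pays her bid. We write $\bar u_i(v,b,\beta_{-i})$ for the *ex-interim* utility, which is $v-b$ times the probability that $b$ wins.

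**Assumption 2.1.** Each $F_i$ is atomless, has support $[0,1]$, and has a continuous density $f_i$ on $(0,1]$. For some constants $0<\ell\le1\le L$,
$$\ell\le \frac{vf_i(v)}{F_i(v)}\le L\qquad(0<v\le1).$$
We set $\kappa=L/\ell$.

This covers all continuous positive densities on $[0,1]$, all power laws $F_i(v)=v^{a_i}$, and finite mixtures of these. The priors need not be close to each other or stochastically ordered.

### 2.2. Bayesian Nash Equilibrium

A profile is an *ex-interim* $\epsilon$-BNE if no type of any bidder gains more than $\epsilon$ by changing its bid. It is a BNE if $\epsilon=0$. We use one published result.

**Fact 2.2** (Lebrun, 1999). *Suppose the $F_i$ are atomless, have support $[0,1]$, and have continuous positive densities on $(0,1]$. Then there is a BNE $\beta^*$ in continuous, strictly increasing strategies, with $\beta_i^*(0)=0$ and a common top bid $\beta_i^*(1)=\bar b<1$. On $(0,\bar b]$ the inverse strategies $\varphi_i$ are differentiable, satisfy $\varphi_i(b)>b$, and solve*
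$$\frac{d}{db}\sum_{j\ne i}\log F_j(\varphi_j(b))=\frac1{\varphi_i(b)-b}.\tag{1}$$

We fix such a BNE throughout.

### 2.3. Gradient-Based Learning

The method of Huang et al. (2025) takes gradient steps on the squared distance between a strategy and an approximate best response. Near the BNE it uses the Newton approximation. When the parameter is the whole bid function, the step is
$$\beta^{t+1}=\beta^t-\alpha\,(\beta^t-\widehat{\mathrm{br}}),\qquad \widehat{\mathrm{br}}=\beta^t-\frac{\partial_b\bar u}{\partial_b^2\bar u}.\tag{2}$$
Their first-order approximation replaces $\partial_b^2\bar u$ by a negative constant. We build on that variant.

## 3. Gradient Computation

### 3.1. Existing Gradient

The guarantee for linear strategies does not extend to update (2), even with uniform priors. All proofs are in Appendix C.

**Proposition 3.1** (Instability). *Let the priors be uniform and the strategy shared. For all $n\ge2$, $\alpha>0$ and $C>0$, there are a time $t$ and polynomials $\beta^0$ arbitrarily close to $\beta^*$ for which (2) gives*
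$$\|\beta^t-\beta^*\|_\infty>C\,\|\beta^0-\beta^*\|_\infty .$$

### 3.2. Proposed Gradient

**Logarithmic coordinates.** Let $s=\log b\le0$. We represent bidder $i$ by $y_i(s)$, the logarithm of the probability that she bids at most $e^s$. Define
$$h_i(s)=\log F_i(e^s)\quad(s\le0),\qquad h_i(s)=s\quad(s>0).$$
This is an increasing bijection of $\mathbb R$ with difference quotients in $[\ell,L]$. The type with log-quantile $z$ has value $v=\exp h_i^{-1}(z)$. For $z>h_i(s)$, its ratio of bid to margin is
$$W_i(s,z)=\frac b{v-b}=\frac1{e^{r}-1},\qquad r=h_i^{-1}(z)-s .$$
Inside the range of all strategies, $\log\bar u_i=\log(v-b)+\sum_{j\ne i}y_j(s)$. The derivative of the log-utility in $s$, for the type currently bidding $e^s$, is therefore
$$g_i[y](s)=\sum_{j\ne i}y_j'(s)-W_i(s,y_i(s)).\tag{3}$$
The first term is linear and involves no prior. The second contains no derivative and involves only bidder $i$.

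**Removing the unknown endpoint.** The definition of $h_i$ for $s>0$ gives all bidders the same auxiliary types $v>1$. We continue every equilibrium strategy to these types by
$$\beta_i^*(v)=\tfrac Nn\,v+\big(\bar b-\tfrac Nn\big)v^{-N}\qquad(v\ge1).\tag{4}$$

**Lemma 3.2.** *The continued strategies are strictly increasing and unbounded. With $\varphi_i$ denoting their inverses, set*
$$y_i^*(s)=h_i(\log\varphi_i(e^s)),\qquad w_i^*(s)=W_i(s,y_i^*(s)).$$
*Then $y^*$ is continuously differentiable on $(-\infty,0]$, $g[y^*]=0$, and $y_1^*(0)=\dots=y_n^*(0)$. For $s\ge\log\bar b$, we have $y_i^{*\prime}=w_i^*/N$, and $w_i^*$ lies between $N$ and $\bar b/(1-\bar b)$.*

Neither the equation nor the boundary condition now mentions $\bar b$. The auxiliary types are used only during training.

**The filter.** Fix $\gamma>0$ and let $\nu=\gamma/N$. For $x:(-\infty,0]\to\mathbb R^n$, write $\bar x=\frac1n\sum_ix_i$ and define
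$$(Sx)_i(s)=\int_{-\infty}^s\nu e^{-\nu(s-\tau)}\bar x(\tau)\,d\tau+\int_s^0\gamma e^{-\gamma(\tau-s)}\big(x_i(\tau)-\bar x(\tau)\big)\,d\tau.\tag{5}$$
The market average is smoothed over lower bids. Each bidder's deviation from it is smoothed over higher bids.

**Lemma 3.3.** *Let $x$ be measurable with at most linear growth. Then $y=Sx$ is the unique locally absolutely continuous function of at most linear growth satisfying*
$$y_i+\frac1\gamma\sum_{j\ne i}y_j'=x_i\ \text{ a.e. for all } i,\qquad y_1(0)=\dots=y_n(0).\tag{6}$$

## 4. Proposed Learning Algorithm

### 4.1. Conditioning of the Equilibrium

Call a range $[w_-,w_+]$ *admissible* if $0<w_-\le N\le w_+$ and it contains $w_i^*(s)$ for all $i$ and all $s\le0$. Its condition number is
$$K=\kappa\,\frac{c_+}{c_-},\qquad\text{where } c_\pm=w_\pm(1+w_\pm).$$

**Lemma 4.1** (Margin Bounds). *Let $\kappa_N=1+(\kappa-1)/N$. Let $\chi=2$ if $N\ge2\kappa$, and $\chi=\kappa^{2\kappa-1}$ otherwise. Under Assumption 2.1, the range*
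$$w_-=\ell N/\kappa_N,\qquad w_+=\chi(1+LN)-1$$
*is admissible. It has $K\le12\kappa^3$ if $N\ge2\kappa$, and $K\le2\kappa^{4\kappa+3}$ otherwise.*

Thus $K$ is bounded by a function of $\kappa$ alone. The next lemma lets us convert errors in bid distributions into errors in bids.

**Lemma 4.2** (Slope Bound). *Under Assumption 2.1, for every admissible range, $y_i^{*\prime}(s)\ge\ell/(2K)$ for all $i$ and all $s\le0$.*

### 4.2. Learning via Filtered BR Gradient

Fix an admissible range and set
$$\gamma=c_+/\ell,\qquad r_-=\log(1+1/w_+),\qquad r_+=\log(1+1/w_-).$$
Let $\mathrm{Proj}$ clip each $y_i(s)$ to the interval $[h_i(s+r_-),\,h_i(s+r_+)]$. Admissibility gives $\mathrm{Proj}(y^*)=y^*$.

A positive gradient (3) means that the type at $s$ wants to bid more, which lowers $y_i(s)$. The first-order approximate best response in our coordinates is thus $\widehat{\mathrm{br}}(y)=y-g[y]/\gamma$. We replace the learning rate by the filter:
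$$y^{t+1}=\mathrm{Proj}\Big(y^t-S\big(y^t-\widehat{\mathrm{br}}(y^t)\big)\Big).\tag{Filtered BR Gradient}$$
For Lipschitz $y^t$ with equal coordinates at $s=0$, Lemma 3.3 cancels the derivatives in this rule. It becomes
$$x_i^t(s)=y_i^t(s)+\frac1\gamma W_i(s,y_i^t(s)),\qquad y^{t+1}=\mathrm{Proj}(Sx^t).\tag{7}$$

We take (7) as the definition of the method. The start $y^0$ is any measurable function with $\mathrm{Proj}(y^0)=y^0$. For example, one may project the log bid distributions of arbitrary strategies. The strategy at round $t$ is
$$\beta_i^t(v)=\inf\{b\in(0,1]:\ y_i^t(\log b)\ge\log F_i(v)\},\qquad\beta_i^t(0)=0.\tag{8}$$
It is nondecreasing, and the projection ensures $ve^{-r_+}\le\beta_i^t(v)\le ve^{-r_-}$.

All bidders update simultaneously. Apart from common constants, bidder $i$ needs only her own prior, her own state, and the single public function $\bar x^t$. No maximization or density estimate is required.

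**Theorem 4.3** (Filtered BR Gradient Convergence Rate). *Let Assumption 2.1 hold. Run (7) with any admissible range, from any start, and define*
$$d_t=(2K)^{7/2}\Big(1-\frac1{2K}\Big)^t.$$
*Then for every round $t$, bidder $i$ and value $v\in(0,1]$:*

1. $|\beta_i^t(v)-\beta_i^*(v)|\le d_t\,\big(v-\beta_i^*(v)\big)$.
2. $\bar u_i\big(v,\beta_i^t(v),\beta_{-i}^t\big)\ge(1-4d_t)\,\sup_b\bar u_i(v,b,\beta_{-i}^t)$, *under any tie-breaking rule.*

*In particular, $\beta^t$ is an ex-interim $4d_t$-BNE, and $d_t\le d$ once $t\ge2K\log\frac1d+7K\log(2K)$. With the range of Lemma 4.1, this is $\mathcal O(\log\frac1d)$ rounds, with constants depending only on $\kappa$.*

Huang et al. (2025) traced slow convergence to low types, whose chance of winning vanishes as $n$ grows. Part 2 is multiplicative, so these types receive the same guarantee as all others.

The proof has two stages. The filter is almost nonexpansive in $L^2$ norms localized to windows of width $K/\nu$, and this controls the market average at each point. Differences between bidders are then controlled in the supremum norm. Treating the two separately keeps $n$ out of the constants.

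## 5. Further Extensions

**Symmetric priors.** If all priors coincide, the bidders have equal $w_i^*$ in the symmetric BNE. Step 1 of the proof of Lemma 4.1 then shows that $[\ell N,LN]$ is admissible. This gives $K\le\kappa^3$ for every $n$, even when the bidders start from different strategies.

**Risk aversion.** Suppose all bidders value a surplus $v-b\ge0$ at $(v-b)^\varrho$, where $0<\varrho\le1$. Maximizing $(v-b)^\varrho\prod_{j\ne i}F_j(\varphi_j(b))$ is equivalent to maximizing $(v-b)\prod_{j\ne i}F_j(\varphi_j(b))^{1/\varrho}$. Running the method on the priors $F_i^{1/\varrho}$ therefore learns a risk-averse BNE. Part 1 of Theorem 4.3 holds with $L/\varrho$ in place of $L$.

**Inexact updates.** Errors from sampling or quadrature do not accumulate, and their effect does not grow with $n$.

**Theorem 5.1.** *In Theorem 4.3, suppose that round $t$ uses $x^t+\zeta^t$ in place of $x^t$, where $\zeta^t$ is measurable and $|\zeta_i^t(s)|\le\eta$. Then*
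$$|\beta_i^t(v)-\beta_i^*(v)|\le d_t\big(v-\beta_i^*(v)\big)+2(2K)^{7/2}\,\eta v/\ell .$$

**Finite grids.** Take grid points $s_k=-k\Delta$ for $0\le k\le m$. A round computes $x_{i,k}=y_{i,k}+W_i(s_k,y_{i,k})/\gamma$ and then runs two recursions:
$$\begin{aligned}
\bar y_m&=\tfrac1n\textstyle\sum_ih_i(s_m),&\qquad \bar y_k&=e^{-\nu\Delta}\bar y_{k+1}+(1-e^{-\nu\Delta})\,\bar x_k,\\
z_{i,0}&=0,& z_{i,k+1}&=e^{-\gamma\Delta}z_{i,k}+(1-e^{-\gamma\Delta})(x_{i,k}-\bar x_k).
\end{aligned}$$
The new $y_{i,k}$ is the projection of $\bar y_k+z_{i,k}$. A round costs $\mathcal O(nm)$ operations, counting evaluations of $h_i$ and $h_i^{-1}$. A type $v\ge d$ bids the smallest $e^{s_k}$ with $y_{i,k}\ge\log F_i(v)$. Lower types bid zero.

**Corollary 5.2.** *Use the range of Lemma 4.1 and let $0<d<\frac12$. There is a grid with $m=\mathcal O(n^2d^{-1}\log^2\frac1d)$ on which $\mathcal O(\log\frac1d)$ rounds bring every bid within $d$ of $\beta_i^*(v)$. The constants depend only on $\ell$ and $L$.*

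## 6. Conclusion

The bidder-independent $\mathcal O(\log\frac1d)$ rate does not depend on uniform priors, linear strategies, parameter sharing or a good initialization. In logarithmic coordinates, the interaction between first-price bidders can be inverted by a fixed filter. Applying this filter to the approximate BR gradient gives the same rate globally in asymmetric auctions, with a multiplicative guarantee for every type.

## A. Related Work

**Numerical Equilibrium Solvers:** Fibich & Gavish (2011) replaced shooting by a boundary-value method, solved by fixed-point or Newton iterations. They demonstrated its stability numerically, and we know of no global rate for it. Fibich & Gavious (2003) expanded the equilibrium around the average prior. Fibich & Gavish (2012) found a saddle with $n-1$ admissible directions for power-law priors. Both anticipate the separation of the average from the deviations in (5). Fibich & Gavish (2015) derived large-$n$ approximations. For symmetric priors, Filos-Ratsikas et al. (2026) gave efficient algorithms.

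**Learning BNE in Discrete Auction Games:** Bürgermeister et al. (2026) showed that time averages of projected gradient ascent approach the Bayesian semicoarse correlated equilibria. They gave numerical evidence that this set is close to the BNE in many symmetric auctions.

**Learning BNE in Continuous Auction Games:** Approximate best responses and the goal of a bidder-independent rate come from Huang et al. (2025). Their Theorem 4.4 gives that rate for exact best responses, also in the uniform linear model. Bichler et al. (2023) showed that monotonicity and the Minty condition fail in bid-function coordinates. Bichler et al. (2026) overcame this by a comparison argument, and noted that it has no direct analogue for player-specific strategies. They study unmodified gradient play and cover other pricing games, which we do not.

**Analytic Tools:** Update (7) is a projected forward–backward splitting (Lions & Mercier, 1979; Passty, 1979). Writing the first-order condition in terms of bid distributions is standard (Lebrun, 1999; Guerre et al., 2000). For continuing priors beyond their support, compare Lebrun (2009). Lemma C.1 uses the energy method of Friedrichs (1958), with exponential weights in the manner of Combes & Thomas (1973).

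## B. Limitations and Future Directions

**Theoretical Limitations:** We assume independent values on a common interval. Different upper endpoints, atoms, and densities vanishing at a positive value are not covered. Our bound on $K$ is polynomial in $\kappa$ when $n\ge2\kappa+1$ or the priors coincide, but it is $\kappa^{\mathcal O(\kappa)}$ otherwise.

**Methodological Constraints:** The method is a self-play solver with one shared aggregate. It is not a model of learning from auction outcomes alone, and we do not analyze neural parametrizations. Intermediate states $y_i^t$ need not be monotone, although the strategies (8) always are. The number of rounds is independent of $n$, but the work per round is not. We report no experiments.

## C. Proofs

### C.1. Gradient Computation

*Proof of Proposition 3.1.* Here $\beta^*(v)=Nv/n$. Suppose $\beta(v)/v$ is smooth on $[0,1]$ and $\beta'>0$. Differentiating $\bar u=(v-b)\,\beta^{-1}(b)^N$ at $b=\beta(v)$ gives $\partial_b\bar u=v^NB_1$ and $\partial_b^2\bar u=Nv^{N-1}B_2$, where
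$$B_1=\frac{N(1-\beta/v)}{\beta'}-1,\qquad B_2=\Big(1-\frac\beta v\Big)\Big(\frac{N-1}{\beta'^2}-\frac{v\beta''}{\beta'^3}\Big)-\frac2{\beta'} .$$
Update (2) is the map $T(\beta)=\beta-\alpha vB_1/(NB_2)$. At $\beta^*$ we have $B_1=0$ and $B_2=-n^2/N^2$. By induction, for each fixed $t$ the function $T^t(\beta^*+\varepsilon v^k)/v$ is smooth in $(\varepsilon,v)$ for small $|\varepsilon|$ and $v\in[0,1]$.

The derivative of $B_1$ at $\beta^*$ in a direction $\psi$ is $-n\psi/v-n\psi'/N$. Hence the derivative of $T$ is $\psi\mapsto\psi-\alpha(N\psi+v\psi')/n$. It follows that, uniformly in $v$,
$$T^t(\beta^*+\varepsilon v^k)=\beta^*+\varepsilon\Big(1-\frac{\alpha(N+k)}n\Big)^tv^k+\mathcal O(\varepsilon^2).$$
For an integer $k>2n/\alpha$, the multiplier is below $-1$. Choose $t$ large and then $\varepsilon$ small. ∎

*Proof of Lemma 3.2.* For $v\ge1$, formula (4) gives
$$\frac{v-\beta_i^*(v)}v=(1-v^{-n})\frac1n+v^{-n}(1-\bar b)>0,\qquad \beta_i^{*\prime}(v)=N\,\frac{v-\beta_i^*(v)}v .$$
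So the continuation is strictly increasing and unbounded. The first quantity equals $1/(1+w_i^*)$, which places $w_i^*$ between $N$ and $\bar b/(1-\bar b)$.

On this range all the $y_i^*$ equal $\log v$, and $y_i^{*\prime}=\beta_i^*/(v\beta_i^{*\prime})=w_i^*/N$. Thus $g[y^*]=0$ there, and the boundary condition holds.

For $s\le\log\bar b$, the equation $g[y^*]=0$ is (1) multiplied by $b$. Solving it gives $y_i^{*\prime}=\frac1N\sum_jw_j^*-w_i^*$. This is continuous, and it equals $w_i^*/N$ at $\log\bar b$. ∎

*Proof of Lemma 3.3.* Put $z_i=y_i-\bar y$, so that $\sum_{j\ne i}y_j'=N\bar y'-z_i'$. Then (6) is equivalent to
$$\bar y+\bar y'/\nu=\bar x,\qquad z_i-z_i'/\gamma=x_i-\bar x,\qquad z_i(0)=0 .$$
The two integrals in (5) solve these equations and grow at most linearly. The condition at $0$ determines $z_i$. The growth condition determines $\bar y$, since it excludes the homogeneous solution $e^{-\nu s}$. ∎

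### C.2. Conditioning of the Equilibrium

Let $\bar s=\log\bar b$ and work on $(-\infty,\bar s]$. Write
$$w_i=w_i^*,\qquad \lambda_i=y_i^{*\prime}\ge0,\qquad\Lambda=\sum_j\lambda_j,\qquad r_i=\log\varphi_i(e^s)-s=\log(1+1/w_i).$$
Let $\mu_i\in[\ell,L]$ be the elasticity of $F_i$ at $\varphi_i(e^s)$. Equation (1) and the chain rule give
$$w_i=\Lambda-\lambda_i,\qquad\sum_jw_j=N\Lambda,\qquad r_i'=\frac{\lambda_i}{\mu_i}-1,\qquad w_i'=-w_i(1+w_i)\,r_i'.\tag{9}$$
In particular, $r_i$, $w_i$ and $\lambda_i$ are continuously differentiable.

At each $s$, let $p$ be a bidder with the smallest $w_i$, and let $q$ be one with the largest. Then $p$ maximizes $r_i$ and $\lambda_i$, while $q$ minimizes them. The extremal functions $w_p,w_q,r_p,r_q,\lambda_q$ are locally Lipschitz. Almost everywhere, their derivatives equal those of any bidder attaining the extremum.

Each $w_i$ is a sum of $N$ of the $\lambda_j$. Hence, with derivatives understood almost everywhere,
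$$N\lambda_q\le w_p\le w_q\le N\lambda_p,\qquad r_p'\ge\frac{\lambda_p}L-1,\qquad r_q'\le\frac{\lambda_q}\ell-1 .\tag{10}$$
Also $\lambda_p-\lambda_q=w_q-w_p$ and $w_q\le\Lambda\le2w_q$. At $\bar s$, all the $w_i$ coincide, and so do all the $\lambda_i$.

We use the following *barrier principle*. If $V$ is locally Lipschitz, $V(\bar s)\le c$, and $V'\ge0$ a.e. on $\{V>c\}$, then $V\le c$ on $(-\infty,\bar s]$. Indeed, once above $c$, such a function cannot return to $c$ as $s$ increases.

*Proof of Lemma 4.1.*

**Step 1: $w_q\ge\ell N$ and $w_p\le LN$.** By (10), $r_q'\le w_q/(\ell N)-1$. So $w_q$ is increasing wherever $w_q<\ell N$.

Suppose $w_q(s_0)=(1-c)\ell N$ with $c>0$. Then $w_q\le w_q(s_0)$ on $(-\infty,s_0]$, and so $r_q(s)\ge r_q(s_0)+c(s_0-s)$ there. This makes $\Lambda\le2/(e^{r_q}-1)$ integrable on $(-\infty,s_0]$. That contradicts $\sum_jy_j^*(s)\to-\infty$ as $s\to-\infty$.

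Similarly, $r_p'\ge w_p/(LN)-1$. If $w_p(s_0)=(1+c)LN$ with $c>0$, then $w_p\ge w_p(s_0)$ on $(-\infty,s_0]$. Hence $r_p(s)\le r_p(s_0)-c(s_0-s)$ there, which contradicts $r_p>0$.

**Step 2: the lower bound.** Let $V=r_p-r_q$. By (10), $V'\ge0$ a.e. where $\lambda_p\ge\kappa\lambda_q$.

Where $\lambda_p\le\kappa\lambda_q$, which includes $\bar s$, we have $w_q-w_p\le(\kappa-1)\lambda_q\le(\kappa-1)w_p/N$. So $w_q\le\kappa_Nw_p$ at such points, and Step 1 gives
$$e^V=\frac{1+1/w_p}{1+1/w_q}\le\frac{w_q+\kappa_N}{w_q+1}\le\frac{\ell N+\kappa_N}{\ell N+1}.$$
By the barrier principle, the last bound on $e^V$ holds everywhere. Therefore
$$1+\frac1{w_p}=e^V\Big(1+\frac1{w_q}\Big)\le1+\frac{\kappa_N}{\ell N},$$
which says $w_p\ge w_-$.

**Step 3: the upper bound.** For $\theta\ge1$, let $V_\theta=\log(1+w_q)-\theta\log(1+w_p)$. By (9) and (10), almost everywhere,
$$V_\theta'\ge\theta w_p\Big(\frac{\lambda_p}L-1\Big)-\frac{w_pw_q}{\ell N}+w_q .\tag{11}$$

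Take $\theta=\kappa$. Since $\lambda_p\ge w_q/N$, inequality (11) gives $V_\kappa'\ge w_q-\kappa w_p$. Where $w_q\le\kappa w_p$, which includes $\bar s$, we have $V_\kappa\le\log\kappa-(\kappa-1)\log(1+w_-)$. The barrier principle extends this bound to all $s\le\bar s$. Using Step 1 and $\kappa_N\le\kappa$,
$$1+w_q\le\kappa(1+LN)\Big(\frac{1+LN}{1+w_-}\Big)^{\kappa-1}\le\kappa^{2\kappa-1}(1+LN).$$

If $N\ge2\kappa$, take $\theta=1$ instead. Where $w_q\ge2w_p$, we have $\lambda_p\ge w_q-w_p\ge w_q/2$, so
$$V_1'\ge w_pw_q\Big(\frac1{2L}-\frac1{\ell N}\Big)+w_q-w_p\ge0 .$$
Elsewhere, including at $\bar s$, we have $V_1\le\log2$. The barrier principle gives $1+w_q\le2(1+LN)$.

**Step 4: conclusion.** Since $w_-\le N\le w_+$, Lemma 3.2 extends the bounds to $[\bar s,0]$. In both cases, $(1+w_+)/(1+w_-)\le\chi\kappa\kappa_N$.

If $N\ge2\kappa$, then $\kappa_N\le\frac32$ and $w_+\le\frac52LN$. Hence $K\le\kappa\cdot\frac{15}4\kappa\cdot3\kappa\le12\kappa^3$.

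Otherwise, $w_+\le2\chi LN$ and $\kappa_N\le\kappa$ give $K\le2\chi^2\kappa^5=2\kappa^{4\kappa+3}$. ∎

*Proof of Lemma 4.2.* Let $c_j=w_j(1+w_j)\in[c_-,c_+]$. Differentiating $\lambda_q=\frac1N\sum_jw_j-w_q$ and using (9) gives, almost everywhere,
$$\lambda_q'=\frac1N\sum_jc_j-c_q+\frac{c_q\lambda_q}{\mu_q}-\frac1N\sum_j\frac{c_j\lambda_j}{\mu_j}.$$
The first term is at most $(1+w_q)\Lambda=c_q+(1+w_q)\lambda_q$. By Step 1 above, $\Lambda\ge w_q\ge\ell N\ge\ell$. Therefore
$$\lambda_q'\le(1+w_q)\Big(1+\frac{w_q}\ell\Big)\lambda_q-\frac{c_-\Lambda}{LN}\le\frac{2c_+}\ell\lambda_q-\frac{c_-}\kappa .$$
The right side is negative when $\lambda_q<\ell/(2K)$. At $\bar s$ we have $\lambda_q=w_q/N\ge\ell$. The barrier principle, applied to $-\lambda_q$, proves the claim on $(-\infty,\bar s]$.

On $[\bar s,0]$, Lemma 3.2 gives $y_i^{*\prime}=w_i^*/N\ge\ell$. ∎

### C.3. Convergence Analysis on Filtered BR Gradient

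Let $\rho=1-\frac1{2K}$, so that $1-\frac1K\le\rho^2$. For a center $s_0\le0$, define
$$\omega(s)=e^{-\nu|s-s_0|/K},\qquad\|x\|_{s_0}^2=\int_{-\infty}^0\omega(s)\sum_ix_i(s)^2\,ds .$$

**Lemma C.1.** *Let $x$ be bounded and measurable, and let $y=Sx$. For all $s_0\le0$ and all $i,j$,*
$$\|y\|_{s_0}\le\frac{\|x\|_{s_0}}\rho,\qquad|\bar y(s_0)|\le\sqrt{\frac\nu n}\,\|x\|_{s_0},\qquad|y_i(s_0)-y_j(s_0)|\le\sup_{s\ge s_0}|x_i(s)-x_j(s)| .$$

*Proof.* The function $y$ is bounded and Lipschitz. Let $Q=(\sum_iy_i)^2-\sum_iy_i^2$. This quadratic form has eigenvalues $N$ and $-1$, so $|Q|\le N\sum_iy_i^2$. By (6), $Q(0)\ge0$ and
$$Q'=2\sum_iy_i\sum_{j\ne i}y_j'=2\gamma\sum_iy_i(x_i-y_i).$$
Multiply by $\omega$ and integrate by parts. Since $|\omega'|=\nu\omega/K$ a.e. and $\nu N=\gamma$,
$$2\gamma\big(\langle y,x\rangle_{s_0}-\|y\|_{s_0}^2\big)=\omega(0)Q(0)-\int_{-\infty}^0\omega'Q\ge-\frac\gamma K\|y\|_{s_0}^2 .$$
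Thus $\rho\|y\|_{s_0}^2\le\langle y,x\rangle_{s_0}$, which gives the first bound.

The average $\bar y$ is the first integral in (5). By Cauchy–Schwarz, $K\ge1$ and $\bar x^2\le\frac1n\sum_ix_i^2$,
$$\bar y(s_0)^2\le\int_0^\infty\nu^2e^{-2\nu\tau+\nu\tau/K}d\tau\cdot\int_{-\infty}^0\omega\,\bar x^2\le\frac\nu n\|x\|_{s_0}^2 .$$

Finally, (5) gives $y_i(s_0)-y_j(s_0)=\int_{s_0}^0\gamma e^{-\gamma(\tau-s_0)}(x_i-x_j)(\tau)\,d\tau$. This kernel has mass at most one. ∎

The next lemma covers exact, inexact and truncated updates together. Taking $\sigma=-\infty$ gives uniformly bounded errors and a conclusion for all $s\le0$.

**Lemma C.2.** *Let $\sigma\in[-\infty,0]$. Suppose that round $t$ uses $x^t+\zeta^t$ in place of $x^t$, where $\zeta^t$ is bounded and measurable with*
$$|\zeta_i^t(s)|\le\eta\exp\Big(\frac{\nu\max\{\sigma-s,0\}}{4K}\Big).$$
*Let $E=L/w_-$. Then for all $i$, $t$ and $\sigma\le s\le0$,*
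$$|y_i^t(s)-y_i^*(s)|\le(2K)^{3/2}\big(\rho^tE+3K\eta\big).$$

*Proof.*

**Error recursion.** Let $x_i^*=y_i^*+w_i^*/\gamma$. By admissibility, $y^*$ and $x^*$ grow at most linearly. Lemmas 3.2 and 3.3 therefore give $y^*=Sx^*$.

On the projection interval, $dW_i/dr=-W_i(1+W_i)$ lies in $[-c_+,-c_-]$. The difference quotients of $r$ in $z$ lie in $[1/L,1/\ell]$. Since $\gamma=c_+/\ell$, the map $z\mapsto z+W_i(s,z)/\gamma$ has difference quotients in $[0,1-\frac1K]$.

Put $\xi^t=y^t-y^*$ and $a^t=x^t+\zeta^t-x^*$. Clipping is nondecreasing and 1-Lipschitz, and it fixes $y^*$. So, pointwise,
$$a_i^t=\theta_i^t\,\xi_i^t+\zeta_i^t,\qquad\xi_i^{t+1}=\pi_i^t\,(Sa^t)_i,\tag{12}$$
for some $\theta_i^t(s)\in[0,1-\frac1K]$ and $\pi_i^t(s)\in[0,1]$. Moreover $|\xi_i^t|\le Lr_+\le E$ for all $t$, so each $a^t$ is bounded.

**The market average.** Fix $s_0\ge\sigma$ and let $Z=\sqrt{2Kn/\nu}$. Direct integration gives $\|\xi^0\|_{s_0}\le EZ$. Since $\max\{\sigma-s,0\}\le|s-s_0|$, it also gives $\|\zeta^t\|_{s_0}\le\sqrt2\,\eta Z$.

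By (12), Lemma C.1 and $1-\frac1K\le\rho^2$,
$$\|a^0\|_{s_0}\le\rho EZ+\sqrt2\,\eta Z,\qquad\|a^{t+1}\|_{s_0}\le\rho\|a^t\|_{s_0}+\sqrt2\,\eta Z .$$
Hence $\|a^t\|_{s_0}\le(\rho^{t+1}E+2\sqrt2K\eta)Z$. In the second bound of Lemma C.1, the factors $n$ and $\nu$ now cancel:
$$\big|\overline{Sa^t}(s_0)\big|\le\sqrt{2K}\,\big(\rho^{t+1}E+2\sqrt2K\eta\big).\tag{13}$$

**Differences between bidders.** Define the seminorm
$$D(x)=\sup_{\sigma\le s\le0}\operatorname{diam}\{0,x_1(s),\dots,x_n(s)\}.$$
If each $x_i(s)$ is multiplied by a factor in $[0,c]$, the result has seminorm at most $cD(x)$. Also, the diameter above is at most $\max_{i,j}|x_i(s)-x_j(s)|+|\bar x(s)|$.

By (12), (13) and the third bound of Lemma C.1,
$$\begin{aligned}D(\xi^{t+1})\le D(Sa^t)&\le D(a^t)+\sqrt{2K}\big(\rho^{t+1}E+2\sqrt2K\eta\big)\\&\le\Big(1-\frac1K\Big)D(\xi^t)+\sqrt{2K}\big(\rho^{t}E+6K\eta\big).\end{aligned}$$
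The last line uses $D(\zeta^t)\le2\eta$ and $K\ge1$.

Let $B=(2K)^{3/2}$, so that $\sqrt{2K}=B/(2K)$. Initially $D(\xi^0)\le2E\le BE$. If $D(\xi^t)\le B(\rho^tE+3K\eta)$, then
$$D(\xi^{t+1})\le B\Big[\Big(1-\frac1K+\frac1{2K}\Big)\rho^tE+(3K-3+3)\eta\Big]=B\big(\rho^{t+1}E+3K\eta\big).$$
The lemma follows by induction, since $|\xi_i^t(s)|\le D(\xi^t)$ for $s\ge\sigma$. ∎

**Lemma C.3.** *Let $v\in(0,1]$ and $s^*=\log\beta_i^*(v)$. Suppose $|y_i^t-y_i^*|\le E'$ on $[\log v-r_+,0]$, and set $\delta=2KE'/\ell$. Then $y_i^t(s)<\log F_i(v)$ for $s<s^*-\delta$, and $y_i^t(s)\ge\log F_i(v)$ for $s^*+\delta\le s\le0$. Consequently,*
$$|\log\beta_i^t(v)-s^*|\le\delta,\qquad|\beta_i^t(v)-\beta_i^*(v)|\le\delta v .$$

*Proof.* For $s<\log v-r_+$, the projection gives $y_i^t(s)\le h_i(s+r_+)<\log F_i(v)$. By admissibility, $s^*\ge\log v-r_+$. For the remaining $s$, both inequalities follow from $y_i^*(s^*)=\log F_i(v)$ and Lemma 4.2.

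The first consequence follows from (8), using $\log\beta_i^t(v)\le0$ in the case $s^*+\delta>0$. The second follows because both bids are at most $v$. ∎

*Proof of Theorem 4.3.* Apply Lemma C.2 with $\sigma=-\infty$ and $\eta=0$. Lemma C.3 then holds for all $i$ and $v$, with $\delta=(2K)^{5/2}\rho^t\kappa/w_-$. Since $w_+\ge\max\{1,w_-\}$,
$$\frac{\kappa(1+w_+)}{w_-}=K\,\frac{1+w_-}{w_+}\le2K,\qquad\text{so}\qquad(1+w_+)\delta\le d_t .$$
Admissibility gives $v\le(1+w_+)(v-\beta_i^*(v))$. This proves Part 1.

For Part 2, the learned bid is below $v$, so its utility is nonnegative. We may therefore assume $d_t\le\frac14$. Let $G^*(b)$ and $G^t(b)$ be bidder $i$'s winning probabilities against $\beta_{-i}^*$ and $\beta_{-i}^t$.

Every rival's bid is within a factor $e^{\pm\delta}$ of its equilibrium bid, and equilibrium bids are atomless. So under any tie-breaking rule,
$$G^*(be^{-\delta})\le G^t(b)\le G^*(be^\delta).$$
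The function $s\mapsto\log G^*(e^s)$ has slope $w_i^*\le w_+$ below $\bar s$, and it is constant above $\bar s$. Hence $e^{-d_t}G^*\le G^t\le e^{d_t}G^*$.

Let $U^*$ be the equilibrium utility of type $v$. No bid earns more than $e^{d_t}U^*$ against $\beta_{-i}^t$. By Part 1, the learned bid earns at least
$$(1-d_t)\big(v-\beta_i^*(v)\big)\,G^*\big(\beta_i^*(v)e^{-2\delta}\big)\ge(1-d_t)e^{-2d_t}U^* .$$
The ratio of the two is at least $(1-d_t)e^{-3d_t}\ge1-4d_t$, which proves Part 2.

The remaining claims follow because utilities are at most one and $\rho^t\le e^{-t/(2K)}$. ∎

### C.4. Further Extensions

*Proof of Theorem 5.1.* Apply Lemma C.2 with $\sigma=-\infty$, and then Lemma C.3. Compared with the exact case, $\delta$ increases by $(2K)^{5/2}\cdot3K\eta/\ell\le2(2K)^{7/2}\eta/\ell$. ∎

*Proof of Corollary 5.2.* All implied constants depend only on $\ell$ and $L$. We have $K=\mathcal O(1)$, $r_+=\mathcal O(1)$, $\gamma=\mathcal O(n^2)$ and $1\le\nu\le\gamma$. Let $R=m\Delta\ge1$.

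We first view the grid method as an inexact run of (7). Define $\tilde x_i^t=x_{i,k}^t$ on $(s_{k+1},s_k]$, and $\tilde x_i^t=h_i+c$ on $(-\infty,-R]$. Choose $c\in[0,L/\nu]$ so that the first integral in (5) equals $\frac1n\sum_ih_i(-R)$ at $s=-R$. The grid recursions then compute exactly the grid values of $y^{t+1}=\mathrm{Proj}(S\tilde x^t)$. Regard $y^1$ as the start, and set $\zeta^t=\tilde x^t-x^t$ for $t\ge1$.

On $(-\infty,-R]$, we have $|\zeta_i^t|\le M:=L+L/w_-+1=\mathcal O(1)$.

On $[-R,0]$, both $\tilde x^t$ and $S\tilde x^t$ have coordinates of size $\mathcal O(R)$. The differential equations in the proof of Lemma 3.3 show that each coordinate of $S\tilde x^t$ is $\mathcal O(\gamma R)$-Lipschitz there. Projection preserves this bound. Since $W_i/\gamma$ is $\ell$-Lipschitz in $r$ on $[r_-,r_+]$, the bound also holds for $x^{t+1}$. Hence $|\zeta_i^t|=\mathcal O(n^2R\Delta)$ on $(-R,0]$ for $t\ge1$.

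Now let $\eta$ be a sufficiently small constant multiple of $d$, and set
$$\sigma=\log d-r_+,\qquad R=-\sigma+4K\log(M/\eta)=\mathcal O\big(\log\tfrac1d\big).$$
Take $m=\mathcal O(n^2R^2/d)$ large enough that $\Delta\le d/2$ and $|\zeta_i^t|\le\eta$ on $(-R,0]$. For $s\le-R$, we have $\eta e^{\nu(\sigma-s)/(4K)}\ge M$. So Lemma C.2 applies.

After $\mathcal O(\log\frac1d)$ rounds, Lemma C.3 holds with $\delta\le d/2$ for every $v\ge d$. A qualifying grid point exists because $y_{i,0}\ge r_->0$. By the two inequalities in that lemma, the smallest such point lies within $\delta+\Delta\le d$ of $s^*$. Both bids are at most one, so they differ by at most $d$.

For $v<d$, the error is $\beta_i^*(v)<d$. ∎
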